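\documentclass[lettersize,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\Ptot}{P_{\mathrm{tot}}}
\newcommand{\Bpr}{B_{\mathrm{pr}}}

\title{A Short Proof of Convergence for Distributed Intentional Controlled Islanding of Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A power grid can be split into islands by letting boundary nodes change island whenever this raises the lower of the two power imbalances involved. Lo Iudice et al.\ stated that this process stops, and bounded the average absolute imbalance of the final partition. We give a short proof of their theorem, in corrected form, based on sorting the imbalances. Termination needs no assumption. The bound holds if, at the last step, any two neighboring islands whose imbalances differ by more than the largest absolute nodal power have a boundary node that can be moved in the balancing direction. The corrections concern a summation index and a quantifier in the arXiv statement. Examples show that neither can be omitted and that the corrected bound is attained.
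\end{abstract}

\section{Introduction}

When a severe fault threatens to spread through a transmission grid, operators may open selected lines so that the remaining pieces, called \emph{islands}, run on their own. This is known as \emph{Intentional Controlled Islanding} \cite{sun2003,pahwa2013}. Each island should roughly cover its own demand, which leads to a combinatorial problem. It has been approached through decision diagrams \cite{sun2003}, linear programming \cite{kyriacou2018}, and submodular optimization \cite{liu2018,cheng2026}.

Following earlier work on synchronization-based partitioning \cite{cardona2021}, Lo Iudice, Cardona-Rivera, Grotta, Coraggio, and di Bernardo \cite{source} introduced a distributed method in which nodes migrate between islands one at a time. Their main result, \cite[Theorem III.1]{source}, says that the migrations end and that the final cost is within an explicit distance of a lower bound on the optimum. Their proof, the only one we know, rewrites the migration rule through a two-way case analysis, derives termination from a Euclidean contraction estimate and the Banach--Caccioppoli theorem, and then evaluates a worst-case vector of imbalances.

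In this paper, we replace these steps by two observations on the sorted list of imbalances. First, each migration raises this list in lexicographic order. Second, if neighboring islands have close imbalances, then subtracting a fixed arithmetic progression from the list leaves a nonincreasing sequence with zero sum. The whole argument takes three paragraphs (Section~\ref{sec:proof}) and uses no outside result.

The statement printed in \cite{source} is false if read literally, so we do not prove it in that form. Its bound omits one term of a sum, a term that the numerical values in \cite[Table I]{source} do include. Its hypothesis asks for one suitable boundary node in the whole grid, whereas its proof needs one for each pair of neighboring islands whose imbalances are far apart. We prove the theorem with the omitted term restored and under this pairwise hypothesis, which we need only at the last step. For two islands, the printed hypothesis is sufficient. All comments on \cite{source} refer to the arXiv version of January 2023; we have not compared it with the journal text.

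The tools we use are classical. Lexicographic ordering of sorted loads is the standard termination argument for load balancing games \cite{fotakis2009,evendar2007}, and comparing sums of largest entries is the basic device of majorization \cite{marshall2011}. States in which adjacent loads are close are studied in \cite{feuilloley2015,dinitz2020}, and \cite{dinitz2020} points out that a staircase on a path is such a state. From \cite{source} we keep the arithmetic progression, the expression of the cost through positive imbalances, and the plan of first bounding the differences between neighbors.

\section{Preliminaries and problem statement}

\subsubsection*{Notation}
For a real number $x$, we write $x^+\coloneqq\max\{x,0\}$. Empty sums are zero.

\subsubsection*{Power grid}
The grid is a finite connected undirected graph $\C{G}=(\C{V},\C{E})$. Node $i$ has active power $p_i$; it is a generator if $p_i>0$ and a load otherwise. There is at least one node of each kind, so $\bar p\coloneqq\max_{i\in\C{V}}|p_i|>0$.

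\subsubsection*{Islands and partitions}
A \emph{partition} $\Pi$ divides $\C{V}$ into $n_\mu\ge2$ nonempty sets $\C{V}_1,\dots,\C{V}_{n_\mu}$ that induce connected subgraphs $\C{M}_1,\dots,\C{M}_{n_\mu}$, the \emph{islands}. Two islands are \emph{neighbors} if an edge joins them.

\subsubsection*{Power imbalance}
Island $\C{M}_l$ has \emph{imbalance} $P_l\coloneqq\sum_{i\in\C{V}_l}p_i$. The total $\Ptot\coloneqq\sum_l P_l$ and the mean $p^*\coloneqq\Ptot/n_\mu$ are the same for all partitions.

\subsubsection*{Control problem}
The cost to be made small is
\begin{equation}\label{eq:cost}
J\coloneqq\frac{1}{n_\mu}\sum_{l=1}^{n_\mu}|P_l|,
\end{equation}
which is at least $J^*\coloneqq|p^*|$. Since $|x|=2x^+-x$,
\begin{equation}\label{eq:excess}
J-J^*=\frac{2}{n_\mu}\sum_{l=1}^{n_\mu}P_l^+-(p^*+|p^*|).
\end{equation}

\section{The migration based partitioning strategy}

In \cite{source}, nodes learn the imbalances by running a consensus protocol. The convergence theorem treats these values as exact, so the protocol plays no role below.

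\subsection{Migration Condition}

Call $(l,m,i)$, with $l\ne m$, a \emph{feasible triplet} if node $i\in\C{V}_m$ is adjacent to a node of $\C{V}_l$ and $\C{M}_m\setminus\{i\}$ is nonempty and connected. Moving $i$ to $\C{M}_l$ then gives another partition. This move is a \emph{migration} if
\begin{equation}\label{eq:rule}
\min\{P_l+p_i,\;P_m-p_i\}>\min\{P_l,P_m\}.
\end{equation}

A feasible triplet is \emph{admissible} if
\begin{equation}\label{eq:admissible}
p_i\,(P_m-P_l)>0,
\end{equation}
that is, if a generator would join the island with the lower imbalance or a load would join the one with the higher. We then say that the triplet \emph{links} $\C{M}_l$ and $\C{M}_m$. These are the triplets that appear in the hypothesis of \cite[Theorem III.1]{source}.

\subsection{Migration Algorithm}

Starting from a partition $\Pi(0)$, the algorithm performs one migration per step, chosen arbitrarily, and stops when none is available. We write $\Pi(k)$ and $J(k)$ for the partition and its cost after $k$ steps.

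To state the bound, consider the arithmetic progression
\begin{equation}\label{eq:q}
q_l\coloneqq p^*+\bar p\left(l-\frac{n_\mu+1}{2}\right),
\end{equation}
which has step $\bar p$ and satisfies $q_1+\dots+q_{n_\mu}=\Ptot$. For an integer $l$, we have $q_l\ge0$ exactly when
\begin{equation*}
l\ge l^*\coloneqq\left\lceil-\frac{p^*}{\bar p}+\frac{n_\mu+1}{2}\right\rceil .
\end{equation*}
Define
\begin{equation}\label{eq:B}
\begin{split}
B&\coloneqq\frac{2}{n_\mu}\sum_{l=1}^{n_\mu}q_l^+-(p^*+|p^*|)\\
&\phantom{:}=\frac{2}{n_\mu}\sum_{l=\max\{1,l^*\}}^{n_\mu}q_l-(p^*+|p^*|).
\end{split}
\end{equation}

\begin{lemma}\label{lem:bound}
Every partition such that
\begin{equation}\label{eq:close}
|P_l-P_m|\le\bar p\quad\text{for all neighbors }\C{M}_l,\C{M}_m
\end{equation}
satisfies $J-J^*\le B$.
\end{lemma}

\begin{assumption}\label{ass:link}
Any two neighboring islands whose imbalances differ by more than $\bar p$ are linked by an admissible triplet.
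\end{assumption}

\begin{theorem}\label{thm:main}
For every initial partition and every order of migrations, the algorithm stops after a finite number $K$ of steps. If $\Pi(K)$ satisfies Assumption~\ref{ass:link}, then
\begin{equation}\label{eq:main}
J(K)-J^*\le B .
\end{equation}
In particular, \eqref{eq:main} holds if at every step all neighboring islands with different imbalances are linked by admissible triplets.
\end{theorem}

Both results are proved in Section~\ref{sec:proof}. The next two remarks compare Theorem~\ref{thm:main} with the statement in \cite{source}.

\begin{remark}[The hypothesis]\label{rem:hyp}
The wording in \cite{source} requires one admissible triplet at each step. For $n_\mu=2$, this implies Assumption~\ref{ass:link}, as there is only one pair of islands. For $n_\mu\ge3$, it does not imply any bound in terms of $n_\mu$, $p^*$, and $\bar p$ (Example~\ref{ex:one}). The proof in \cite{source} passes through the claim that $\Pi(K)$ satisfies \eqref{eq:close}, and any such partition satisfies Assumption~\ref{ass:link} vacuously. Hence Theorem~\ref{thm:main} covers every reading of the hypothesis under which that claim is correct.
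\end{remark}

\begin{remark}[The bound]\label{rem:index}
The bound printed in \cite{source}, which we call $\Bpr$, is the second expression in \eqref{eq:B} with the sum starting at $l^*+1$. If $l^*\le0$ or $l^*>n_\mu$, then $B\le\Bpr$. Otherwise, $B-\Bpr=2q_{l^*}/n_\mu$. Thus Theorem~\ref{thm:main} yields the printed bound unless $1\le l^*\le n_\mu$ and $q_{l^*}>0$. For all those exceptional parameter values, the printed bound is false (Example~\ref{ex:sharp}).
\end{remark}

\section{Numerical Validation and Examples}

This section justifies the two corrections. The proof of Theorem~\ref{thm:main} does not depend on it.

\subsection{IEEE 118 bus system}

Table~\ref{tab:118} evaluates $B$ and $\Bpr$ on the data reported in \cite{source} for this benchmark. The bounds tabulated there agree with $B$. For two islands, $\Bpr$ is even negative, although $J\ge J^*$ always holds. The index $l^*+1$ is therefore evidently a misprint.

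\begin{table}[t]
\centering
\caption{Bounds for the IEEE 118 bus system, with $\bar p=542.78$. Power values are in MW.}
\label{tab:118}
\begin{tabular}{@{}cccccc@{}}
\toprule
$n_\mu$ & $p^*$ & $l^*$ & \cite[Table I]{source} & $B$ & $\Bpr$\\
\midrule
2 & 58.25 & 2 & 213.14 & 213.14 & $-116.50$\\
3 & 38.83 & 2 & 335.97 & 335.97 & $310.08$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Path networks}

In both examples, $\C{G}$ is a path and the initial islands $\C{M}_1,\dots,\C{M}_{n_\mu}$ are consecutive segments of it.

\begin{example}[The bound $B$ is attained]\label{ex:sharp}
Fix any $n_\mu\ge2$, $\bar p>0$, and $p^*\in\mathbb{R}$. Give both end nodes of $\C{M}_l$ the power $\bar p$. Between them, place finitely many nodes, including a load, with powers in $[-\bar p,\bar p]$ adding up to $q_l-2\bar p$. Then $P_l=q_l$, and the first node of $\C{M}_{l+1}$ gives an admissible triplet linking $\C{M}_l$ and $\C{M}_{l+1}$. So the hypothesis holds in both its printed and its pairwise form.

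Moving a node from $\C{M}_{l+1}$ to $\C{M}_l$ swaps their imbalances, and moving one the other way lowers the smaller imbalance. Neither move satisfies \eqref{eq:rule}. Hence $K=0$, and \eqref{eq:excess} gives $J(K)-J^*=B$.
\end{example}

\begin{example}[One triplet is not enough]\label{ex:one}
Fix $n_\mu\ge3$ and an integer $N\ge1$, and give every node the power $+1$ or $-1$. Let $\C{M}_2$ consist of one load followed by $N+1$ generators, and let each of $\C{M}_3,\dots,\C{M}_{n_\mu}$ consist of $N+1$ generators. Let $\C{M}_1$ consist of loads followed by one generator, with the number of loads chosen so that $\Ptot=0$. Then
\begin{equation*}
P_1\le-(n_\mu-1)N,\quad P_2=N,\quad P_l=N+1\ \ (l\ge3).
\end{equation*}
The first node of $\C{M}_3$ gives an admissible triplet linking $\C{M}_2$ and $\C{M}_3$, so the printed hypothesis holds.

Both feasible moves between $\C{M}_1$ and $\C{M}_2$ lower $P_1$. All other neighboring islands differ by at most $1$, so transferring one unit cannot raise the smaller imbalance. Hence $K=0$ and
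\begin{equation*}
J(K)-J^*=2|P_1|/n_\mu\ge N .
\end{equation*}
This is unbounded in $N$, while $n_\mu$, $p^*=0$, and $\bar p=1$ stay fixed.
\end{example}

\section{Proof of Convergence}
\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Number the islands so that $P_1\le\dots\le P_{n_\mu}$. For each $r<n_\mu$, since $\C{G}$ is connected, there are neighbors $\C{M}_l,\C{M}_m$ with $l\le r<m$, and so
\begin{equation*}
P_{r+1}-P_r\le P_m-P_l\le\bar p=q_{r+1}-q_r .
\end{equation*}
Thus the sequence $P_l-q_l$ is nonincreasing. Its mean is zero, so its sum over any final segment of indices is at most zero. The set $T\coloneqq\{l:P_l>0\}$ is such a segment, possibly empty. Therefore
\begin{equation}\label{eq:tail}
\sum_{l=1}^{n_\mu}P_l^+=\sum_{l\in T}P_l\le\sum_{l\in T}q_l\le\sum_{l=1}^{n_\mu}q_l^+,
\end{equation}
and \eqref{eq:excess} gives $J-J^*\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
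By \eqref{eq:rule}, a migration replaces two imbalances, the smaller of which we call $a$, by two numbers greater than $a$. The imbalances below $a$ are unchanged, and fewer are equal to $a$. So the list of imbalances, sorted in nondecreasing order, strictly increases lexicographically. No partition can then occur twice, and as there are finitely many, the algorithm stops at some step $K$.

Suppose that two neighboring islands of $\Pi(K)$ have imbalances $a$ and $b>a+\bar p$. Assumption~\ref{ass:link} provides an admissible triplet linking them. By \eqref{eq:admissible}, moving its node $i$ changes these imbalances to $a+|p_i|$ and $b-|p_i|$. Both exceed $a$, because $0<|p_i|\le\bar p$. This move is a migration, contradicting the fact that the algorithm has stopped. Hence $\Pi(K)$ satisfies \eqref{eq:close}, and Lemma~\ref{lem:bound} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:tail} also repairs a step in the proof of \cite[Lemma 1]{source}, which asserts that $P_l\le q_l$ for every $l$. The two sequences have the same sum, so that assertion holds only when they coincide. It fails, for instance, when all imbalances are equal. The comparison is valid for sums over final segments, and this is all that the bound needs.
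\end{remark}

\section{Conclusions}

Sorting the imbalances gives a short proof of the convergence theorem of \cite{source}, in corrected form. The migration process always terminates. Under Assumption~\ref{ass:link} at the last step, the final cost is at most the cost of an arithmetic progression of imbalances with mean $p^*$ and step $\bar p$. Under that assumption, no smaller bound depending only on $n_\mu$, $p^*$, and $\bar p$ is valid.

\end{document}
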